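# Preconditioned convection-diffusion-reaction problems in two dimensions and the sharp worst-case accuracy of local spectral bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guaranteed bounds to the spectrum of a preconditioned finite element matrix can be read from small local matrices. These matrices are not unique, and this paper asks how accurate the bounds become when they are chosen optimally. We consider linear elements on quasi-uniform triangulations of a planar Lipschitz polygon, Dirichlet boundary conditions, and a diffusion-reaction preconditioner with constant data. For the symmetric part of the system matrix, optimal element matrices give a spectral interval that is too long by at most a constant factor. For the skew-symmetric part no such constant exists. If the local matrices may act on patches of diameter $H$, not smaller than the mesh size, the best local bound exceeds the true value by the worst-case factor $(1+o(1))\ln(1/H)$ as $H\to0$, uniformly in the mesh size. The upper estimate holds for every skew-symmetric matrix with the sparsity pattern of the mesh. The lower estimate comes from a single divergence-free flow composed of point vortices.

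## 1 Introduction

We study the accuracy of local eigenvalue bounds for matrices $\mathsf P^{-1}(\mathsf A+\mathsf B)$ arising from convection-diffusion-reaction problems. Here $\mathsf A$ is symmetric, $\mathsf B$ is skew-symmetric, and $\mathsf P$ is a symmetric positive definite preconditioner. Gaynutdinova, Ladecký, Pultarová, Vlasák and Zeman [1] showed that if $\mathsf P=\sum_k\mathsf P_k$ and $\mathsf B=\sum_k\mathsf B_k$ with compatible kernels, then the imaginary parts of the spectrum are bounded by those of the small pencils $(\mathsf B_k,\mathsf P_k)$. They take the local matrices from the element integrals. The same $\mathsf P$ and $\mathsf B$ can, however, be split in many other ways. Our question is how much of the overestimation is caused by the choice of the splitting, and how much by locality itself.

We answer it for linear elements on quasi-uniform planar meshes of size $h$, with Dirichlet conditions and constant reference data. The element integrals can overestimate the spectral radius of $\mathsf P^{-1}\mathsf B$ by a factor of order $1/h$. They may give no bound at all if the preconditioner has no reaction term. We prove that other element matrices always reduce the factor to $(1+o(1))\ln(1/h)$, with or without a reaction term. In the worst case this cannot be improved, not even in the leading constant. Larger patches help very little: arbitrary dense local matrices on patches of diameter $H\ge h$ give the worst-case factor $(1+o(1))\ln(1/H)$. For the symmetric part, in contrast, the optimal factor is bounded.

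Element-wise eigenvalue bounds have a long history; see [2], and [3] for non-Hermitian matrices. Gergelits et al. [4] and Ladecký et al. [5] obtained bounds to all individual eigenvalues of symmetric preconditioned problems. Convection matrices were estimated element by element in [6]. Singular values of $\mathsf P^{-1}\mathsf B$ can also be bounded through the maximum of the velocity and the eigenvalues of the Laplacian; see [7] and the references therein. To our knowledge, the loss that remains after optimizing over all splittings of a convection matrix has not been determined before.

The algebraic background is the theorem of Agler et al. [8]: all positive semi-definite matrices with a given sparsity graph split into positive semi-definite clique matrices if and only if the graph is chordal. Blekherman and Shu [9] quantified the failure of this property for a class of non-chordal graphs. They measure it by a shift with the identity matrix, whereas here it is measured relative to a stiffness matrix.

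The closest analytic work is that of Maz'ya and Verbitsky [10], which builds on the div-curl lemma [11]. They characterize the convective terms that are bounded by the Dirichlet integral on the whole space. Such a term consists of a part with a stream function of bounded mean oscillation and a part satisfying a Hardy-type inequality. They also observe that a point vortex has this boundedness property. Our decomposition in Section 3 is modelled on theirs, and Section 4 starts from their example. The unbounded stream function of a vortex suggests a logarithmic loss. It does not prove one, because a splitting may also redistribute $\mathsf P$ and need not come from a stream function. The unimodular test functions that we use are familiar from Ginzburg–Landau theory [12].

Section 2 defines the optimal local bounds, treats the symmetric part, and states the main theorem. Section 3 proves that good splittings exist, first on elements and then on patches. Section 4 presents a flow for which every splitting loses the full logarithm. The last section lists some open questions.

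Matrices are set in the sans serif font. We write $\|\cdot\|_S$ for the norm of $L^2(S)$ and omit $S$ if it is the whole domain. The disc with centre $y$ and radius $R$ is $D=D(y,R)$, and $sD=D(y,sR)$. For planar fields, $F\times G=F_1G_2-F_2G_1$ and $\operatorname{curl}F=\partial_1F_2-\partial_2F_1$. The abbreviation s.p.s.d. stands for symmetric positive semi-definite.

## 2 Local splittings of preconditioned symmetric and skew-symmetric matrices

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygonal domain, and fix $\kappa>0$ and $c_{\rm p}\ge0$. A *mesh of size $h$* is a conforming triangulation of $\Omega$ whose triangles have diameter at most $h$ and contain a disc of radius $\kappa h$. Constants $C$ depend only on $\Omega$, $\kappa$ and $c_{\rm p}$. Throughout, $h\le H\le H_0$, where $H_0$ is sufficiently small depending on the same data, and
$$\ell=\ln(1/h),\qquad \Lambda=\ln(1/H).$$

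Let $V_h$ be the space of continuous element-wise linear functions vanishing on $\partial\Omega$. The nodes are $x^i$, and $u_i=u(x^i)$. Matrices are indexed by the interior nodes and identified with forms on $V_h$:
$$\mathsf M(u,v)=\sum_{i,j}u_i\mathsf M_{ij}v_j,\qquad \mathsf M(u)=\mathsf M(u,u).$$
Any other function appearing as an argument is replaced by its interpolant $I_hu\in V_h$. A matrix has the *mesh pattern* if its nonzero off-diagonal entries correspond to edges. We put
$$\mathsf K(u)=\|\nabla u\|^2,\qquad \mathsf P(u)=\mathsf K(u)+c_{\rm p}\|u\|^2,\qquad \mathsf L(u)=\sum_{\text{edges }x^ix^j}(u_i-u_j)^2 .$$
These three forms are equivalent on $V_h$ up to constants $C$. A velocity $b\in L^1(\Omega)^2$ produces the skew-symmetric matrix
$$\mathsf B(u,v)=\frac12\int_\Omega b\cdot(u\nabla v-v\nabla u)\,{\rm d}x. \tag{1}$$
If $u$ is element-wise linear, $\eta$ is Lipschitz, and $\eta u=0$ on $\partial\Omega$, then on each triangle
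$$\|\nabla I_h(\eta u)\|_\tau\le C\big(\|\eta\|_\infty\|\nabla u\|_\tau+\|\nabla\eta\|_\infty\|u\|_\tau\big). \tag{2}$$

Let $\mathsf B$ be any skew-symmetric matrix. A *splitting* of $(\mathsf P,\mathsf B)$ consists of finite sums $\mathsf P=\sum_k\mathsf P_k$ and $\mathsf B=\sum_k\mathsf B_k$ with $\mathsf P_k$ s.p.s.d., $\mathsf B_k$ skew-symmetric, and ${\rm Ker}(\mathsf P_k)\subseteq{\rm Ker}(\mathsf B_k)$. Its *bound* is the least $t$ such that
$$|\mathsf B_k(u,v)|\le t\sqrt{\mathsf P_k(u)\mathsf P_k(v)}\qquad\text{for all }k,u,v. \tag{3}$$
This is the largest imaginary part of an eigenvalue of the local pencils, which is the bound of [1, Lemma 2.6]. The quantity being estimated is
$$\beta(\mathsf B)=\lambda_{\rm im,max}(\mathsf P^{-1}\mathsf B)=\max_{u,v\ne0}\frac{|\mathsf B(u,v)|}{\sqrt{\mathsf P(u)\mathsf P(v)}} .$$
It bounds the imaginary parts of the spectrum of $\mathsf P^{-1}(\mathsf A+\mathsf B)$, and it is attained for $\mathsf A=\mathsf P$.

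The *support* $S_k$ is the set of nodes whose rows in $\mathsf P_k$ are nonzero. By (3), $\mathsf B_k$ also involves only the values on $S_k$. A splitting has *width $H$* if all $S_k$ have diameter at most $H$. It is an *element splitting* if each $S_k$ consists of vertices of one triangle. Let $\beta_H(\mathsf B)$ and $\beta_{\rm el}(\mathsf B)$ be the infima of the bounds over these two classes. The next lemma gives, in particular, $\beta\le\beta_H\le\beta_{\rm el}$.

**Lemma 2.1.** *Consider a splitting with bound $t$. For a set $\mathcal K$ of indices let $\mathsf B_{\mathcal K}=\sum_{k\in\mathcal K}\mathsf B_k$ and $\mathsf P_{\mathcal K}=\sum_{k\in\mathcal K}\mathsf P_k$. Then*
$$|\mathsf B_{\mathcal K}(u,v)|\le t\sqrt{\mathsf P_{\mathcal K}(u)\mathsf P_{\mathcal K}(v)},\qquad |\mathsf B_{\mathcal K}(u,v)|\le\frac{t+\beta(\mathsf B)}4\big(\mathsf P(u)+\mathsf P(v)\big).$$

*Proof.* The first estimate follows from (3) by the Cauchy–Schwarz inequality. For the second, write $2\mathsf B_{\mathcal K}=\mathsf B+\sum_k\pm\mathsf B_k$, with the plus sign exactly for $k\in\mathcal K$. The same argument bounds the signed sum by $t\sqrt{\mathsf P(u)\mathsf P(v)}$. ∎

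The following terminology helps to build splittings. Fix one of the two classes of supports and call its members *local*. We write $\mathsf Q\preceq\mathsf Q'$ if $\mathsf Q'-\mathsf Q$ is a sum of s.p.s.d. matrices with local supports. For example, $\mathsf L\preceq C\mathsf K$ and $\mathsf K\preceq\mathsf P$. We call $\mathsf Q$ a *majorant* of $\mathsf B$ if $(\mathsf Q,\mathsf B)$ has a splitting with local supports and bound at most one.

Majorants of several matrices add up to a majorant of their sum. A majorant remains one when it is increased in the order $\preceq$. Thus a majorant $t\mathsf K$ yields a splitting of $(\mathsf P,\mathsf B)$ with bound at most $t$. Except in Section 3.2, the local supports are the elements.

The next fact is known [13]; we include its short proof.

**Lemma 2.2.** *If $\mathsf M$ is s.p.s.d., has the mesh pattern, and has nonpositive off-diagonal entries, then $0\preceq\mathsf M$.*

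*Proof.* We may treat each irreducible block separately. By the Perron–Frobenius theorem, its least eigenvalue $\lambda\ge0$ has a positive eigenvector $w$. Then
$$\mathsf M(u)=\lambda\sum_iu_i^2+\sum_{i<j}(-\mathsf M_{ij})w_iw_j\Big(\frac{u_i}{w_i}-\frac{u_j}{w_j}\Big)^2.\qquad∎$$

### 2.1 The symmetric part $\mathsf A$

Splittings and majorants of a symmetric matrix are defined in the same way, with symmetric local matrices.

**Lemma 2.3.** *Let $\mathsf A$ be symmetric with the mesh pattern. There is an element splitting of $(\mathsf P,\mathsf A)$ whose local eigenvalues lie in an interval of length at most $C\big(\lambda_{\max}(\mathsf P^{-1}\mathsf A)-\lambda_{\min}(\mathsf P^{-1}\mathsf A)\big)$.*

*Proof.* The claim is trivial if $\mathsf A$ is a multiple of $\mathsf P$. Otherwise we subtract a multiple of $\mathsf P$ and rescale, so that the extreme eigenvalues are $\pm1$. Then $|\mathsf A_{ij}|\le C$, and
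$$\mathsf A(u)=-\sum_{i<j}\mathsf A_{ij}(u_i-u_j)^2+\mathsf D(u)$$
with $\mathsf D$ diagonal. The first term has a majorant $C\mathsf L$. It follows that $|\mathsf D(u)|\le C'\mathsf L(u)$. By Lemma 2.2, each of the matrices $C'\mathsf L\pm\mathsf D$ is its own majorant. Their half-difference $\mathsf D$ therefore has the majorant $C'\mathsf L$. Hence $\mathsf A$ has a majorant $C\mathsf P$. ∎

### 2.2 The skew-symmetric part $\mathsf B$

We can now state the main result.

**Theorem 2.4.** *Consider any mesh of size $h$, and let $h\le H\le H_0$.*

*(i) Every skew-symmetric matrix $\mathsf B$ with the mesh pattern satisfies*
$$\beta_{\rm el}(\mathsf B)\le\big(\ell+C\sqrt\ell\,\big)\beta(\mathsf B),\qquad \beta_H(\mathsf B)\le\big(\Lambda+C\sqrt\Lambda\,\big)\beta(\mathsf B).$$

*(ii) There is a compactly supported divergence-free velocity $b\in L^1(\Omega)^2$, depending only on $\Omega$, whose matrix (1) satisfies*
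$$0<\beta(\mathsf B)\le1,\qquad \beta_H(\mathsf B)\ge\Lambda-7\ln\Lambda-C .$$
*On each mesh, the same matrix is also produced by a smooth divergence-free velocity, which depends on the mesh.*

*Consequently, with suprema over all nonzero skew-symmetric matrices with the mesh pattern,*
$$\sup_{\mathsf B}\frac{\beta_{\rm el}(\mathsf B)}{\beta(\mathsf B)}=\ell+O(\sqrt\ell\,),\qquad \sup_{\mathsf B}\frac{\beta_H(\mathsf B)}{\beta(\mathsf B)}=\Lambda+O(\sqrt\Lambda\,).$$

Part (i) is proved in Section 3 and part (ii) in Section 4. Part (i) uses only the sparsity of $\mathsf B$. It therefore covers compressible velocities, numerical quadrature, and stabilizations that preserve the mesh pattern.

**Remark 2.5.** A constant reference diffusion tensor $a_{\rm p}$ becomes the identity after a linear change of variables. Diameters change by bounded factors, and so $\ell$ and $\Lambda$ change by $O(1)$. Theorem 2.4 thus holds for every constant symmetric positive definite $a_{\rm p}$, with $C$, $H_0$ and $b$ depending also on $a_{\rm p}$. The leading constant remains one.

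Condition (3) says that the Hermitian matrix $t\mathsf P_k+{\rm i}\mathsf B_k$ is positive semi-definite. An optimal element splitting of a nonzero $\mathsf B$ can therefore be found by semi-definite programming.

**Algorithm 1.** (Computing $\beta_{\rm el}(\mathsf B)$ and an optimal splitting.)

1. To every triangle $\tau$ assign an unknown Hermitian positive semi-definite matrix $\mathsf Q_\tau$ supported on its interior vertices.
2. Minimize $t$ subject to $\sum_\tau\mathsf Q_\tau=t\mathsf P+{\rm i}\mathsf B$.
3. Return $\beta_{\rm el}(\mathsf B)=t$, $\mathsf P_\tau={\rm Re}\,\mathsf Q_\tau/t$ and $\mathsf B_\tau={\rm Im}\,\mathsf Q_\tau$.

The optimization is global, but its result can be checked element by element. An explicit splitting is available from the classical stream function form of the convective term.

**Lemma 2.6.** *For $\psi\in L^1(\Omega)$ let*
$$\mathsf B^\psi(u,v)=\int_\Omega\psi\,\nabla u\times\nabla v\,{\rm d}x .$$
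*This matrix depends only on the element means $\psi_\tau$, and it has the majorant $\max_\tau|\psi_\tau|\,\mathsf K$. If $\psi\in W^{1,1}(\Omega)$, it equals the matrix (1) of $b=(\partial_2\psi,-\partial_1\psi)$. In particular, it vanishes for constant $\psi$.*

*Proof.* The gradients are constant on each triangle, and $|\nabla u\times\nabla v|\le|\nabla u||\nabla v|$. The identification with (1) follows by integration by parts from $\operatorname{curl}(u\nabla v-v\nabla u)=2\nabla u\times\nabla v$. ∎

**Example 2.7.** Let $\tau$ be a triangle with interior vertices, and let $y\in\tau$. Choose a smooth $\psi$ with $|\psi|\le2$ that equals $(x_2-y_2)/h$ on $\tau$. Then $\beta\le\beta_{\rm el}\le2$ by Lemma 2.6. Now split $\mathsf P$ and (1) into their element integrals, as in [1]. Testing (3) on $\tau$ with $u=1$ and $v=x_1-y_1$ gives
$$t\ge\frac1{2h\sqrt{c_{\rm p}(1+c_{\rm p}h^2)}} .$$
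For $c_{\rm p}=0$ the kernel condition fails, and the element integrals give no bound.

## 3 Splittings with a logarithmic loss

In this section $\mathsf B$ is skew-symmetric, has the mesh pattern, and is scaled so that $\beta(\mathsf B)\le1$. We decompose it into a stream function term of size $\ell+C\sqrt\ell$ and a remainder that costs only $C\sqrt\ell$.

Let $d(x)={\rm dist}(x,\partial\Omega)$. Besides standard interpolation estimates [14], we use three known results.

- Hardy's inequality [15]: $\|u/d\|\le C\|\nabla u\|$ for $u\in H_0^1(\Omega)$.
- The discrete Sobolev inequality [16]: $\|u\|_\infty^2\le C\ell\,\|\nabla u\|^2$ for $u\in V_h$.
- Bogovskiĭ's theorem [17], with the field rotated by a right angle: on a disc $D$, every $s\in L^2(D)$ with zero mean equals $\operatorname{curl}Z$ for some $Z\in H_0^1(D)^2$ with $\|\nabla Z\|_D\le C\|s\|_D$. By scaling, $C$ does not depend on $D$.

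### 3.1 Element splittings

By the Vitali covering lemma there are discs $D_q=D(y^q,R_q)$, $q\geq1$, with $R_q=d(y^q)/20$, such that the discs $\frac1{10}D_q$ are disjoint and the discs $\frac12D_q$ cover $\Omega$. Comparing areas shows that each disc
$$O_x=D\big(x,d(x)/2\big),\qquad x\in\Omega,$$
meets at most $C$ of the discs $10D_q$.

Choose a nonnegative partition of unity $\chi_q\in C_0^\infty(D_q)$ with $|\nabla\chi_q|\le C/R_q$. Choose also cutoffs $\eta_q\in C_0^\infty(3D_q)$ with $0\le\eta_q\le1$, with $\eta_q=1$ on $2D_q$, and with $|\nabla^j\eta_q|\le CR_q^{-j}$ for $j=1,2$. Call $D_q$ *large* if $R_q\ge4h$. There are finitely many large discs, and the other discs lie in $\{d<84h\}$.

Nonnegative nodal weights $m_i$ are called *admissible* if $\sum_{x^i\in O_x}m_i\le C$ for all $x\in\Omega$.

**Lemma 3.1.** *Admissible weights satisfy ${\rm diag}(m_i)\preceq C\ell\,\mathsf K$. If $\mathsf G$ is skew-symmetric with the mesh pattern and the weights $m_i=\sum_j\mathsf G_{ij}^2$ are admissible, then $\mathsf G$ has a majorant $C\sqrt\ell\,\mathsf K$.*

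*Proof.* For a large disc, apply the discrete Sobolev inequality to $I_h(\eta_qu)$. With (2) we get
$$\sum_{x^i\in D_q}m_iu_i^2\le C\ell\int_{4D_q}\Big(|\nabla u|^2+\frac{u^2}{d^2}\Big){\rm d}x .$$
An interior node in no large disc has $d(x^i)<84h$. Hence $m_iu_i^2\le C\|u/d\|_\tau^2$ for an adjacent triangle $\tau$. Summation and Hardy's inequality show that $C\ell\,\mathsf L-{\rm diag}(m_i)$ is s.p.s.d. Lemma 2.2 and $\mathsf L\preceq C\mathsf K$ give the first claim.

The edge $x^ix^j$ contributes $\mathsf G_{ij}\big(u_i(v_j-v_i)-v_i(u_j-u_i)\big)$ to $\mathsf G(u,v)$. By the Cauchy–Schwarz inequality, this term has the majorant
$$\ell^{1/2}(u_j-u_i)^2+\ell^{-1/2}\mathsf G_{ij}^2u_i^2 .$$
We add these majorants and use the first claim. ∎

Next we regard $\mathsf B$ as a functional on edges. Orient all edges, including those touching $\partial\Omega$. If $e$ runs from $x^i$ to $x^j$, put $B_e=\mathsf B_{ij}$ when both nodes are interior, and $B_e=0$ otherwise. Testing with nodal basis functions gives $|B_e|\le C$.

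For an edge vector $\omega=(\omega_e)$ let $\langle B,\omega\rangle=\sum_eB_e\omega_e$. Let $|\omega|$ be its Euclidean norm and $\operatorname{curl}_\tau\omega$ its counterclockwise circulation around $\tau$. A vector field $F$ defines the edge vector $[F]$ with $[F]_e=\int_eF\cdot{\rm d}x$. For $u,v\in V_h$ we then have
$$\mathsf B(u,v)=\sum_eB_e(u_iv_j-u_jv_i)=\langle B,[u\nabla v-v\nabla u]\rangle. \tag{4}$$

**Lemma 3.2.** *Let $D=D(y,R)$ be a large disc with cutoff $\eta$.*

*(a) If $\phi\in V_h$ vanishes outside $4D$, then $|\langle B,[\nabla\phi]\rangle|\le C\|\nabla\phi\|$.*

*(b) If $Z\in H_0^1(3D)^2$, then $|\langle B,[Z]\rangle|+|[Z]|\le CR\|\nabla Z\|$.*

*(c) Let $\tau$ meet $D$, let $(r,\theta_\tau)$ be polar coordinates about its incentre, and let $X^\tau=\eta^2\nabla\theta_\tau$. Then*
$$|\langle B,[X^\tau]\rangle|\le\pi\ell+C,\qquad |[X^\tau]|\le C\sqrt\ell .$$

*Proof.* Let $\zeta$ be a cutoff that equals one on $5D$, vanishes outside $6D$, and has $|\nabla\zeta|\le C/R$. Then $\mathsf P(\zeta)\le C$.

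(a) By (4), $\langle B,[\nabla\phi]\rangle=\mathsf B(\zeta,\phi)$.

(b) The Clément interpolant $Z^h=(Z^h_1,Z^h_2)$ vanishes outside $4D$ and satisfies
$$\|\nabla Z^h\|\le C\|\nabla Z\|,\qquad |[Z-Z^h]|^2\le h\sum_e\|Z-Z^h\|_e^2\le Ch^2\|\nabla Z\|^2 .$$
At most $C(R/h)^2$ edges meet $4D$, so $|\langle B,[Z-Z^h]\rangle|\le CR\|\nabla Z\|$. Also $|[Z^h]|\le C\|Z^h\|\le CR\|\nabla Z\|$. Put $\xi_m=x_m-y_m$. The trapezoidal rule on each edge and (4) give
$$2\langle B,[Z^h]\rangle=\sum_{m=1}^2\big(\mathsf B(Z^h_m,\zeta\xi_m)+\mathsf B(\zeta,\xi_mZ^h_m)\big).$$
Here $\mathsf P(\zeta\xi_m)\le CR^2$ and $\mathsf P(\xi_mZ_m^h)\le CR^2\|\nabla Z\|^2$ by (2). This proves (b).

(c) Let $w=u+{\rm i}v=\eta\,{\rm e}^{{\rm i}\theta_\tau}$. Outside $\tau$ we have $r\ge\kappa h$ and $|\nabla^jw|\le Cr^{-j}$ for $j=1,2$. Therefore
$$|\nabla I_hw|^2\le\eta^2r^{-2}+|\nabla\eta|^2+Chr^{-3}\qquad\text{outside }\tau .$$
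The triangle $\tau$ and the reaction term contribute at most $C$ to the energy. Hence $\mathsf P(u)+\mathsf P(v)\le2\pi\ell+C$, and so $|\mathsf B(u,v)|\le\pi\ell+C$.

Let $\theta_e=[\nabla\theta_\tau]_e$, and let $r_e\ge\kappa h$ be the distance of $e$ from the incentre. Then $|\theta_e|\le h/r_e$, which gives $|[X^\tau]|^2\le C\ell$. Moreover, $u_iv_j-u_jv_i=\eta_i\eta_j\sin\theta_e$. The cutoff can vary along $e$ only if $r_e\ge R/2$. Thus
$$\big|[X^\tau]_e-\eta_i\eta_j\sin\theta_e\big|\le C(h/r_e)^3+C(h/R)^2 .$$
The left side vanishes unless $e$ meets $3D$. The sum of the right side over such edges is at most $C$. Now (4) and $|B_e|\le C$ complete the proof. ∎

**Lemma 3.3.** *We have $\mathsf B=\mathsf B^\psi+\mathsf G$, where $\mathsf G$ has a majorant $C\sqrt\ell\,\mathsf K$ and $\psi$ is element-wise constant with*
$$|\psi_\tau|\le\ell+C\sqrt\ell,\qquad |\psi_\tau-\psi_{\tau'}|\le C\quad\text{if $\tau$ and $\tau'$ share an edge}.$$

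*Proof.* Let $\mathcal E_0$ be the set of edges meeting $\{d<84h\}$. For a large disc let $\mathcal E_q$ be the set of edges of the triangles meeting $D_q$, and let $|\omega|_q$ be the Euclidean norm of $\omega$ on $\mathcal E_q$. We first show that every edge vector satisfies
$$|\langle B,\omega\rangle|\le\Big(\frac\ell2+C\sqrt\ell\Big)\sum_\tau|\operatorname{curl}_\tau\omega|+C\sum_{e\in\mathcal E_0}|\omega_e|+C\sum_{D_q\text{ large}}|\omega|_q . \tag{5}$$

Let $F$ be the lowest-order edge element (Nédélec) field with $[F]=\omega$. Its curl is constant on triangles, and its tangential component is constant on edges. Fix a large disc $D=D_q$ of radius $R$. Then $\|F\|_D\le C|\omega|_q$ and $|[\chi_qF]|\le|\omega|_q$. Put
$$\sigma_\tau=\int_\tau\chi_q\operatorname{curl}F\,{\rm d}x,\qquad M_q=\sum_\tau|\sigma_\tau|,\qquad Y=\chi_qF-\frac1{2\pi}\sum_\tau\sigma_\tau X^\tau,$$
where the sums run over the triangles meeting $D$.

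The singularity of $X^\tau$ contributes $2\pi$ to its circulation around $\tau$. Hence the circulation of $Y$ around any triangle is the integral over that triangle of
$$s=\nabla\chi_q\times F-\frac1{2\pi}\sum_\tau\sigma_\tau\nabla(\eta_q^2)\times\nabla\theta_\tau .$$
This function vanishes outside $3D$ and satisfies $R\|s\|\le C(|\omega|_q+M_q)$. Its integral is zero, because the circulations of $Y$ sum to zero. Choose $Z\in H_0^1(3D)^2$ with
$$\operatorname{curl}Z=s,\qquad R\|\nabla Z\|\le C(|\omega|_q+M_q).$$

The edge vector $[Y-Z]$ has zero circulation around every triangle. Its edge element field, extended by zero, is curl-free in $\mathbb R^2$, is element-wise constant, and vanishes outside $4D$. It therefore equals $\nabla\phi$ for some $\phi\in V_h$ vanishing outside $4D$. Parts (b) and (c) of Lemma 3.2 give
$$\|\nabla\phi\|\le C|[Y-Z]|\le C\big(|\omega|_q+\sqrt\ell\,M_q\big).$$
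We apply all three parts of that lemma to $[\chi_qF]=[\nabla\phi]+[Z]+\frac1{2\pi}\sum_\tau\sigma_\tau[X^\tau]$ and obtain
$$|\langle B,[\chi_qF]\rangle|\le\Big(\frac\ell2+C\sqrt\ell\Big)M_q+C|\omega|_q .$$
Since the $\chi_q$ form a nonnegative partition of unity, $\sum_qM_q\le\sum_\tau|\operatorname{curl}_\tau\omega|$. The remaining field $\big(1-\sum_{\text{large}}\chi_q\big)F$ contributes at most $C\sum_{e\in\mathcal E_0}|\omega_e|$. This proves (5).

By the Hahn–Banach theorem, a functional dominated by a finite sum of seminorms is a sum of functionals dominated by the individual seminorms. Thus (5) gives
$$\langle B,\omega\rangle=\frac12\sum_\tau\psi_\tau\operatorname{curl}_\tau\omega+\langle G,\omega\rangle,\qquad G=G^0+\sum_{D_q\text{ large}}G^q, \tag{6}$$
with $|\psi_\tau|\le\ell+C\sqrt\ell$. Here $G^0$ is supported on $\mathcal E_0$ and has entries bounded by $C$, while $G^q$ is supported on $\mathcal E_q$ and $|G^q|\le C$. Taking $\omega=[u\nabla v-v\nabla u]$ yields $\mathsf B=\mathsf B^\psi+\mathsf G$, where $\mathsf G$ corresponds to $G$ as in (4).

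A disc $O_x$ meets edges from at most $C$ of the sets $\mathcal E_q$. It meets an edge of $\mathcal E_0$ only if $d(x)\le Ch$, and then it contains at most $C$ nodes. Hence the weights $\sum_j\mathsf G_{ij}^2$ are admissible, and Lemma 3.1 provides the majorant. The bounded overlap also gives $|G_e|\le C$ for every edge. For $e=\tau\cap\tau'$, (6) now shows that $|\psi_\tau-\psi_{\tau'}|=2|B_e-G_e|\le C$. ∎

By Lemmas 2.6 and 3.3, $\mathsf B$ has the majorant $(\ell+C\sqrt\ell)\mathsf K$. This is the first estimate of Theorem 2.4(i).

### 3.2 Splittings of width $H$

Local supports are now the sets of diameter at most $H$. We apply Lemma 3.3 on an auxiliary coarse mesh and show that all finer scales together cost only $C\sqrt\Lambda$. The two meshes need not be nested.

*Proof of the second estimate of Theorem 2.4(i).* Uniform refinement of a fixed triangulation of $\Omega$ gives a mesh of size $\widehat H=H/8$, with a shape constant depending only on $\Omega$. Hats will mark objects on this mesh. Denote its nodes, including the boundary ones, by $y^\alpha$, its nodal basis functions by $\Phi_\alpha$, and their closed supports by $\Omega_\alpha$. Let $C_1\ge8$ be a constant with $|\nabla\Phi_\alpha|\le C_1/H$.

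If $h>H/(C_1\Lambda)$, then $\ell\le\Lambda+\ln(C_1\Lambda)$, and the element splitting suffices. We may thus assume that $h\le H/(C_1\Lambda)$. Each $\Phi_\alpha$ then varies by at most $\epsilon=1/\Lambda$ on a fine triangle.

*Step 1: the coarse matrix.* Let $\varphi_\alpha$ be the element-wise linear interpolant, at all fine nodes, of
$$\frac{(\Phi_\alpha-\epsilon)_+}{\sum_\gamma(\Phi_\gamma-\epsilon)_+}.$$
These functions form a nonnegative partition of unity with $|\nabla\varphi_\alpha|\le C/H$. For every closed fine triangle $\tau$,
$$\varphi_\alpha\not\equiv0\text{ on }\tau\quad\Longrightarrow\quad\Phi_\alpha>0\text{ on all of }\tau. \tag{7}$$
Hence $JU=\sum_\alpha U(y^\alpha)\varphi_\alpha$ maps the coarse space $\widehat V$ into $V_h$. By (7), the matrix $\widehat{\mathsf B}(U,V)=\mathsf B(JU,JV)$ has the pattern of the coarse mesh.

Consider a coarse triangle. Where all three barycentric coordinates are at least $2\epsilon$, we have $\nabla JU=\nabla U/(1-3\epsilon)$. The rest of the triangle has relative area at most $C\epsilon$, and $|\nabla JU|\le C|\nabla U|$ there. Also $|JU-U|\le H|\nabla U|$ everywhere. Consequently,
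$$\mathsf P(JU)\le(1+C/\Lambda)\widehat{\mathsf P}(U),\qquad \beta(\widehat{\mathsf B})\le1+C/\Lambda .$$
Lemma 3.3 gives $\widehat{\mathsf B}=\widehat{\mathsf B}^\psi+\widehat{\mathsf G}$. Here $|\psi|\le\Lambda+C\sqrt\Lambda$, the jumps of $\psi$ are at most $C$, and $\widehat{\mathsf G}$ has a coarse element majorant $C\sqrt\Lambda\,\widehat{\mathsf K}$.

On the coarse edge from $y^\alpha$ to $y^\gamma$, (7) gives $\varphi_\alpha+\varphi_\gamma=1$, and $\varphi_\gamma$ runs from zero to one. The integral of $JU\,\nabla JV-JV\,\nabla JU$ along this edge is therefore $U(y^\alpha)V(y^\gamma)-U(y^\gamma)V(y^\alpha)$. This is also the integral of $U\nabla V-V\nabla U$. By Stokes' theorem, $\mathsf B^\psi(JU,JV)=\widehat{\mathsf B}^\psi(U,V)$. The fine matrix $\mathsf R=\mathsf B-\mathsf B^\psi$ thus satisfies
$$\mathsf R(JU,JV)=\widehat{\mathsf G}(U,V). \tag{8}$$
By Lemma 2.6, it remains to show that $\mathsf R$ has a majorant $C\sqrt\Lambda\,\mathsf K$.

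*Step 2: separation of scales.* For $u\in V_h$ let $\bar u_\alpha$ be its mean over $\Omega_\alpha$ if $y^\alpha$ is interior, and zero otherwise. Put
$$\Pi u=\sum_\alpha\bar u_\alpha\Phi_\alpha,\qquad \tilde u=\tfrac12(u+J\Pi u),\qquad u^\alpha=I_h\big(\varphi_\alpha(u-\bar u_\alpha)\big).$$
Then $\sum_\alpha u^\alpha=u-J\Pi u$. Each $u^\alpha$ belongs to the space $V_\alpha$ of functions in $V_h$ supported in $\Omega_\alpha$. Skew-symmetry and (8) give
$$\mathsf R(u,v)=\widehat{\mathsf G}(\Pi u,\Pi v)+\sum_\alpha\big(\mathsf R(\tilde u,v^\alpha)-\mathsf R(\tilde v,u^\alpha)\big). \tag{9}$$

Let $\Omega'_\alpha$ be the union of the $\Omega_\gamma$ with $y^\gamma\in\Omega_\alpha$, and let $\mathsf E_\alpha(u)=\|\nabla u\|^2_{\Omega\cap D(y^\alpha,3\widehat H)}$. The Poincaré inequality, or the Friedrichs inequality at boundary nodes, gives $\|u-\bar u_\gamma\|_{\Omega_\gamma}\le CH\|\nabla u\|_{\Omega_\gamma}$. For adjacent nodes it follows that $|\bar u_\gamma-\bar u_{\gamma'}|\le C\|\nabla u\|_{\Omega_\gamma\cup\Omega_{\gamma'}}$. Together with (2), these estimates yield
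$$\|\nabla u^\alpha\|^2+\|\nabla\Pi u\|^2_{\Omega_\alpha}+\|\nabla\tilde u\|^2_{\Omega'_\alpha}+H^{-2}\|\tilde u-\bar u_\alpha\|^2_{\Omega'_\alpha}\le C\mathsf E_\alpha(u). \tag{10}$$

Each $\mathsf E_\alpha$ involves only fine nodes within distance $4\widehat H$ of one point. The same holds for any coarse element form evaluated at $\Pi u$. All these forms are therefore local. By (10) and bounded overlap,
$$\widehat{\mathsf K}(\Pi\,\cdot)\preceq C\sum_\alpha\mathsf E_\alpha\preceq C\mathsf K . \tag{11}$$
Hence the first term of (9) has a majorant $C\sqrt\Lambda\,\mathsf K$.

*Step 3: the mixed terms.* If $d(y^\alpha)\le6\widehat H$, put $m_\alpha=1$. Otherwise let $\sqrt{m_\alpha}$ be the norm of the functional $\mathsf B(1,\cdot)$ on $V_\alpha$, equipped with the norm $\|\nabla\cdot\|$. We claim that
$$|\mathsf R(\tilde u,g)|\le C\big(\mathsf E_\alpha(u)+m_\alpha\bar u_\alpha^2\big)^{1/2}\|\nabla g\|,\qquad g\in V_\alpha. \tag{12}$$

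In $\mathsf B^\psi(\tilde u,g)$ we may subtract a constant from $\psi$, whose oscillation on $\Omega_\alpha$ is at most $C$. This term is then bounded using (10).

The function $\zeta_\alpha=\sum_{y^\gamma\in\Omega_\alpha}\varphi_\gamma$ equals one on $\Omega_\alpha$ and vanishes outside $\Omega'_\alpha$. If $d(y^\alpha)\le6\widehat H$, we use $\mathsf B(\tilde u,g)=\mathsf B(\zeta_\alpha\tilde u,g)$. Otherwise we use
$$\mathsf B(\tilde u,g)=\mathsf B\big(\zeta_\alpha(\tilde u-\bar u_\alpha),g\big)+\bar u_\alpha\mathsf B(1,g).$$
In both cases the product with $\zeta_\alpha$ vanishes on $\partial\Omega$. Thus (2), (10) and $\beta(\mathsf B)\le1$ give (12).

The weights $m_\alpha$ are admissible on the coarse mesh. Indeed, a disc $O_x$ contains at most $C$ nodes with $d(y^\alpha)\le6\widehat H$. If it contains any other nodes, then $\widehat H<d(x)/4$. For each of these other nodes let $g_\alpha\in V_\alpha$ be the Riesz representer, so that $\mathsf B(1,g_\alpha)=\|\nabla g_\alpha\|^2=m_\alpha$. Their sum $g$ vanishes outside $\frac32O_x$. Take a cutoff $\zeta$ equal to one on that disc and zero outside $2O_x$, with $\mathsf P(\zeta)\le C$. Summing over these nodes gives
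$$\sum m_\alpha=\mathsf B(\zeta,g)\le C\|\nabla g\|\le C\Big(\sum m_\alpha\Big)^{1/2},$$
and hence $\sum m_\alpha\le C$.

By (10), (12) and the Cauchy–Schwarz inequality, the term with index $\alpha$ in (9) has the local majorant
$$C\big(\Lambda^{1/2}\mathsf E_\alpha(u)+\Lambda^{-1/2}m_\alpha\bar u_\alpha^2\big).$$
By Lemma 3.1 on the coarse mesh and by (11), the sum of these majorants is $\preceq C\sqrt\Lambda\,\mathsf K$. ∎

## 4 Vortex flows and the limits of local bounds

We now prove Theorem 2.4(ii). The flow contains infinitely many pairs of opposite vortices. For any given splitting, the matrices $\mathsf P_k$ nearly annihilate constants around one of these pairs. There we test with a function that has modulus one outside two small cores. The local matrices outside the cores contribute almost nothing, so the cores must account for the whole value of $\mathsf B$.

Let $p^\pm=(\pm2,0)$ and
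$$\psi^*(x)=\ln_+\frac1{|x-p^+|}-\ln_+\frac1{|x-p^-|},$$
where $\ln_+=\max\{\ln,0\}$. Choose pairwise disjoint discs $D(z^n,6\delta_n)$ with $\delta_n=\delta/n^2$, $n\ge1$, inside a compact set $\Omega_*\subset\Omega$. For small $\delta$ they can be placed along a segment. Define
$$\psi(x)=\sum_{n\ge1}\psi^*\Big(\frac{x-z^n}{\delta_n}\Big),\qquad b=(\partial_2\psi,-\partial_1\psi). \tag{13}$$
In polar coordinates about $p_n^\pm=z^n+\delta_np^\pm$, we have $b=\pm\nabla\theta$ on $D(p_n^\pm,\delta_n)$. Elsewhere $b=0$. Since $\sum\delta_n<\infty$, the function $\psi$ lies in $W^{1,1}(\Omega)$, and $b$ is integrable and divergence-free. Let $\mathsf B$ be its matrix (1).

**Lemma 4.1.** *On every mesh, $\beta(\mathsf B)\le1$.*

*Proof.* We use the angular argument indicated in [10]. On a circle of radius $r<\delta_n$ about $p_n^\pm$, let $\bar u$ be the mean of $u$. Integration by parts and Wirtinger's inequality give
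$$\Big|\frac12\int_0^{2\pi}(u\,\partial_\theta v-v\,\partial_\theta u)\,{\rm d}\theta\Big|=\Big|\int_0^{2\pi}(u-\bar u)\,\partial_\theta v\,{\rm d}\theta\Big|\le\|\partial_\theta u\|_{(0,2\pi)}\|\partial_\theta v\|_{(0,2\pi)} .$$
Integrating against ${\rm d}r/r$ and summing over the disjoint discs, we obtain $|\mathsf B(u,v)|\le\|\nabla u\|\|\nabla v\|$. ∎

**Lemma 4.2.** *Every splitting of $(\mathsf P,\mathsf B)$ of width $H$ has a bound $t\ge\Lambda-7\ln\Lambda-C$.*

*Proof.* *Step 1: choice of a pair.* Let $n_0=\lceil\Lambda^3\rceil$. For small $H_0$ we have $\delta_n\ge2\Lambda^2H$ for all $n\le n_0$. For such $n$ let $\mathcal K_n$ be the set of indices $k$ for which $S_k$ meets $D(z^n,5\delta_n)$. These supports lie in $D(z^n,6\delta_n)$, so the sets $\mathcal K_n$ are disjoint.

Fix $f\in C_0^\infty(\Omega)$ with $f=1$ on $\Omega_*$. Then $\sum_{n\le n_0}\mathsf P_{\mathcal K_n}(1)\le\mathsf P(f)\le C$. We can therefore fix $n\le n_0$ with
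$$\mathsf P_{\mathcal K_n}(1)\le C\Lambda^{-3}. \tag{14}$$

*Step 2: the test function.* Let $\theta^\pm$ be the angles about $p^\pm$. Fix a smooth function $W^*$ of modulus one on $\mathbb R^2\setminus\{p^+,p^-\}$ that equals ${\rm e}^{\pm{\rm i}\theta^\pm}$ on $D(p^\pm,1)$ and equals one outside $D(0,5)$. It is obtained from ${\rm e}^{{\rm i}(\theta^+-\theta^-)}$ by cutting off three single-valued phases: $\theta^-$ near $p^+$, $\theta^+$ near $p^-$, and $\theta^+-\theta^-$ outside $D(0,4)$.

Put $W(x)=W^*((x-z^n)/\delta_n)$, and let $r$ be the distance to $\{p_n^+,p_n^-\}$. Then $|\nabla W|\le C/r$. With $\rho=\Lambda H$ define
$$w=u+{\rm i}v=\min\{1,r/\rho\}\,W .$$
Since $v=0$ outside $D(z^n,5\delta_n)$, only the $n$th pair contributes to $\mathsf B(u,v)$. For the same reason, $\mathsf B_k(u,v)=0$ for $k\notin\mathcal K_n$.

Before interpolation, each of the two vortices contributes to (1) the value
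$$\pi\int_0^{\delta_n}\min\{1,r/\rho\}^2\,\frac{{\rm d}r}r=\pi\ln\frac{\delta_n}\rho+\frac\pi2 .$$
Interpolation is exact on triangles inside the cores $r<\rho$, where $w$ is affine. The triangles meeting $r=\rho$ have total area at most $C\rho h$, and the integrand on them is at most $C\rho^{-2}$. Elsewhere, interpolation changes the integrand by at most $Chr^{-3}$. The total error is at most $Ch/\rho$. As $\delta_n\ge\Lambda^{-6}/C$, we get
$$\mathsf B(u,v)\ge2\pi(\Lambda-7\ln\Lambda)-C. \tag{15}$$

*Step 3: the cores.* Let $\mathcal K^\pm$ consist of the indices $k$ for which $S_k$ meets $D(p_n^\pm,\rho)$. These supports lie in $D(p_n^\pm,\rho')$, where $\rho'=\rho+H$. In $\mathsf B_{\mathcal K^\pm}(u,v)$ we may therefore replace $w$ by $\tilde w=\tilde u+{\rm i}\tilde v=g(r){\rm e}^{\pm{\rm i}\theta}$. Here the polar coordinates are centred at $p_n^\pm$, and
$$g(r)=\min\{1,r/\rho\}\quad(r\le\rho'),\qquad g(r)=\frac{(\rho'/r-1/\Lambda)_+}{1-1/\Lambda}\quad(r\ge\rho').$$
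This function vanishes for $r\ge\Lambda\rho'$, and $\Lambda\rho'\le\delta_n$. Integrating over $r<\rho$, $\rho<r<\rho'$ and $r>\rho'$ gives
$$\|\nabla\tilde w\|^2\le2\pi+2\pi\ln\frac{\rho'}\rho+\frac{2\pi}{(1-1/\Lambda)^2}\le4\pi+\frac C\Lambda .$$

The function $\tilde w$ is Lipschitz and is affine in the core. For $r>\rho$ it satisfies $|\nabla^j\tilde w|\le C\rho\,r^{-j-1}$, $j=1,2$, away from the circles $r=\rho'$ and $r=\Lambda\rho'$. As in Step 2, we treat separately the triangles meeting the three circles, and find that interpolation changes the energy by at most $Ch/\rho\le C/\Lambda$. The reaction term is at most $C\Lambda^4H^2\le C/\Lambda$. Thus $\mathsf P(\tilde u)+\mathsf P(\tilde v)\le4\pi+C/\Lambda$. Lemma 4.1 and the second estimate of Lemma 2.1 yield
$$|\mathsf B_{\mathcal K^\pm}(u,v)|\le(t+1)(\pi+C/\Lambda). \tag{16}$$

*Step 4: the other local matrices.* For the remaining $k\in\mathcal K_n$ we have $w=W$ on $S_k$. Tile the plane with squares of side $H$, and assign each such $k$ to one square meeting $S_k$. For each square $Q$ that is used, let $\mathcal K_Q$ be its set of indices. Choose a node $y\in Q$ in one of the assigned supports, and put $\epsilon_Q=H/r(y)\le1/\Lambda$. All supports assigned to $Q$ lie in $D(y,3H)$.

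On $D(y,4H)$ we can write
$$W=W(y)\,{\rm e}^{{\rm i}\phi},\qquad |\phi|+H|\nabla\phi|\le C\epsilon_Q .$$
A skew-symmetric form is unchanged by a constant rotation of the pair $(u,v)$. Hence $\mathsf B_{\mathcal K_Q}(u,v)=\mathsf B_{\mathcal K_Q}(\cos\phi,\sin\phi)$.

Let $\zeta$ equal one on $D(y,3H)$, vanish outside $D(y,4H)$, and satisfy $|\nabla\zeta|\le C/H$. Since $\mathsf P_{\mathcal K_Q}(\cdot)\le\mathsf P(\cdot)$, we have
$$\mathsf P_{\mathcal K_Q}(\sin\phi)\le\mathsf P(\zeta\sin\phi)\le C\epsilon_Q^2,\qquad \mathsf P_{\mathcal K_Q}(\cos\phi-1)\le\mathsf P\big(\zeta(\cos\phi-1)\big)\le C\epsilon_Q^4 .$$
The first estimate of Lemma 2.1 now gives
$$|\mathsf B_{\mathcal K_Q}(u,v)|\le Ct\Big(\epsilon_Q\sqrt{\mathsf P_{\mathcal K_Q}(1)}+\epsilon_Q^3\Big).$$
Comparison with the integrals of $r^{-2}$ and $Hr^{-3}$ over $\Omega\cap\{r>\rho/2\}$ shows that $\sum_Q\epsilon_Q^2\le C\Lambda$ and $\sum_Q\epsilon_Q^3\le C/\Lambda$. By the Cauchy–Schwarz inequality and (14),
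$$\sum_Q|\mathsf B_{\mathcal K_Q}(u,v)|\le Ct/\Lambda. \tag{17}$$

Combining (15), (16) and (17), we obtain
$$2\pi(\Lambda-7\ln\Lambda)-C\le(t+1)(2\pi+C/\Lambda),$$
which proves the lemma. ∎

*Proof of Theorem 2.4(ii).* Lemmas 4.1 and 4.2 give the two estimates for the velocity (13). The lower one also shows that $\mathsf B\ne0$. On a given mesh, replace $\psi$ by a sum of smooth bumps, one in each triangle, with the same element means. By Lemma 2.6, the resulting smooth divergence-free velocity has the same matrix. The two formulas for the suprema follow from (i), (ii) and $\beta_{\rm el}\ge\beta_h$. ∎

## 5 Conclusion

We have determined, to leading order, the worst-case accuracy of the best local bounds to the imaginary parts of preconditioned spectra. The setting is that of linear elements on quasi-uniform planar meshes, with Dirichlet conditions and constant reference data. Replacing the element integrals by optimal element matrices reduces a possible overestimation of order $1/h$ to $(1+o(1))\ln(1/h)$. It also removes the need for a reaction term in the preconditioner. The remaining logarithm is caused by locality and has no counterpart for the symmetric part. Even halving it requires patches of diameter about $\sqrt h$.

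These are worst-case statements. For a fixed velocity with a bounded stream function, Lemma 2.6 already gives a bound independent of the mesh. We make no claim about the cost of Algorithm 1 compared with that of computing $\beta(\mathsf B)$ directly.

Several questions remain open. The second-order term in Theorem 2.4 is only known to lie between $-7\ln\Lambda-C$ and $C\sqrt\Lambda$. Graded meshes and discontinuous Galerkin discretizations are not covered. In three dimensions, both the scalar stream function and the logarithmic Sobolev bound used in Lemma 3.1 are unavailable, so the upper estimate needs a different argument.
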